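\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Worst-case saturation of moment-based variance estimation\\ with graph trend filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Madrid Padilla (2022) estimates variances on a graph by denoising the squared data and subtracting the square of the denoised data, and asks for an extension to higher order total variation. We show that, with graph trend filtering as the denoiser, this method is worst-case optimal for differences of order two and for no higher order. For each order $r\ge3$ we construct trees of maximum degree three, with bounded means and variances of $r$th order variation at most $n^{1-r}$, on which the minimax rate is $n^{-2r/(2r+1)}$. Under Gaussian noise, with probability at least $0.9$, the method has mean squared error at least $cn^{-4/5}$ for all tuning parameters at once. The lower bound extends to larger variation, where a second regime appears. It is sharp up to constants at the scale $n^{1-r}$ on graphs of bounded degree, and up to $\sqrt{\log n}$ at larger scales when $r$ is even. Denoising squared residuals instead attains the optimal worst-case rate for every $r\ge2$ on all connected graphs. Our upper bounds assume eight moments and known bounds on the signals and their variation.
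\end{abstract}

\section{Introduction}

Let $G$ be a connected graph on the nodes $1,\ldots,n$, and suppose that node $i$ carries the observation
\begin{equation}\label{model}
y_i=\theta_i^*+(v_i^*)^{1/2}\epsilon_i ,
\end{equation}
where the errors are independent with mean zero and variance one. The goal is to recover $v^*$ when $\theta^*$ is unknown. \citet{mp} applies the fused lasso to $y$ and to $y^2$, and combines the two fits through the identity $v_i^*=\E(y_i^2)-(\E y_i)^2$. For bounded signals of total variation at most $V$ and light-tailed errors, Theorem 3 there gives the rate $(V/n)^{2/3}+1/n$, up to logarithms, on every connected graph. That paper closes by asking for a higher order version.

The standard higher order denoiser is graph trend filtering \citep{wang}. Let $\nabla$ be the incidence matrix of $G$ and $L=\nabla^\top\nabla$ its Laplacian. Put $\Delta=L^{r/2}$ for even $r$ and $\Delta=\nabla L^{(r-1)/2}$ for odd $r$, and define
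\[
J(\beta)=\|\Delta\beta\|_1,\qquad
T_\lambda(o)=\arg\min_{\beta\in\R^n}\Big\{\tfrac12\|o-\beta\|^2+\lambda J(\beta)\Big\}.
\]
We call $r$ the order, so that the fused lasso has order one. The \emph{moment estimator} is
\begin{equation}\label{moment}
\hat v=\hat\gamma-\tilde\theta^{\,2},\qquad \hat\gamma=T_{\lambda'}(y^2),\qquad \hat\theta=T_\lambda(y),
\end{equation}
where $\tilde\theta$ is $\hat\theta$ with its entries clipped to $[-B,B]$. The estimator of \citet{mp} is the case $r=1$, $B=\infty$. We study (\ref{moment}) over the class
\[
\mathcal C_G(V)=\big\{(\theta,v):\ \theta\in[-1,1]^n,\ v\in[0,1]^n,\ J(\theta)\le V,\ J(v)\le V\big\}.
\]

The first order analysis relies on the fact that squaring a bounded signal increases its total variation by at most a constant factor. This remains true for $r=2$, but can fail at a branching node once $r\ge3$. Such a failure does not by itself imply a slow rate: the square may be close to a smooth signal, and the errors of the two fits in (\ref{moment}) may cancel. We construct graphs on which neither effect rescues the estimator.

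\subsection{Summary of results}

Write $h=(V/n)^{1/r}$ and assume $1/n\le h\le1$. The value $h=1/n$, that is $V=n^{1-r}$, is the canonical scaling for the chain. Define
\[
\rho^*=h^{2r/(2r+1)},\qquad
\rho_r=\min\Big\{h^{4/5}(nh)^{(2r-4)/(5r)},\ h^{2r/(3r-1)}\Big\}.
\]
For $r\ge2$ we have $\rho_r\ge h^{4/5}\ge\rho^*$, and all three agree when $r=2$.

\begin{enumerate}
\item Our main result is a lower bound. For $r\ge3$ and $h$ below a constant, there is a tree of maximum degree three and a pair in $\mathcal C_G(V)$ for which (\ref{moment}) has mean squared error at least $c\rho_r$ with probability at least $0.9$. The errors are Gaussian. The tuning parameters may be chosen with knowledge of both the data and the truth.

\item With eight moments and $B=1$, the estimator (\ref{moment}) attains $\rho_r$ on all connected graphs if $r=2$, and on connected graphs of bounded degree if $h=1/n$. For even $r\ge4$ it attains $\rho_r\sqrt{\log (en)}$ on all connected graphs.

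\item With eight moments, trend filtering of squared residuals attains $\rho^*$ for every $r\ge2$ on every connected graph. This is the minimax rate on the chain and on the trees in item 1. The gap between $\rho_r$ and $\rho^*$ is therefore caused by the method.
\end{enumerate}

\subsection{Other related work}

In univariate regression, the moment estimator was studied by \citet{ht}, and residual estimators by \citet{hc} and \citet{fy}. Fan and Yao observed that the local linear moment estimator has an extra bias term proportional to the squared slope of the mean. In their setting this term affects only the constant. The squared slope also drives our example, where it changes the exponent. \citet{wbcl} quantify the effect of a rough mean on the minimax rate; our mean is as smooth as the variance. The recent results of \citet{al} and \citet{dmrw} concern a constant variance under random design.

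For mean estimation, \citet{dfs} showed that the fused lasso attains the chain rate on every connected graph. Higher order bounds are given by \citet{wang} and, on lattices, by \citet{sad}. As a tool we need a higher order bound under finitely many moments, and we prove one in Appendix \ref{app:general}.

Analysts know that smoothness defined by a Laplacian need not be preserved by products. See \citet{bst} and \citet{cr} for fractals, and \citet{iw} for the half-line with a boundary condition. Our computation at a single branching node is a discrete relative of Iwabuchi's example. These works do not consider estimation, and we know of no earlier lower bound for (\ref{moment}) beyond the minimax rate.

\subsection{Notation}

Products and powers of vectors are taken entrywise, and $\|\cdot\|$ is the Euclidean norm. Let
\[
K=\{\Delta^\top u:\|u\|_\infty\le1\}=\{x:\ip{x}{\beta}\le J(\beta)\text{ for all }\beta\},
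\]
and let $d_t(x)$ be the Euclidean distance from $x$ to $tK$. Then
\begin{equation}\label{dual}
|\ip{x}{\beta}|\le d_t(x)\|\beta\|+tJ(\beta).
\end{equation}
We put $\gamma^*=(\theta^*)^2+v^*$, $\varepsilon=y-\theta^*$ and $\eta=y^2-\gamma^*$. A \emph{plain path} is a sequence of consecutive nodes of degree two. Away from its ends, $\Delta$ and $\Delta^\top$ act as $r$th differences, up to signs and shifts. The positive constants $c,C$, and those implicit in $\asymp$, depend only on $r$ and on the stated moment bounds unless we say otherwise.

\subsection{Outline}

Section \ref{sec:moment} gives upper and lower bounds for the moment estimator. Section \ref{sec:residual} treats the residual estimator and the minimax rate, and Section \ref{sec:conclusion} lists what remains open. The appendices contain the proofs.

\section{Moment estimator}\label{sec:moment}

The upper bounds need one condition on the errors.

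\begin{assumption}\label{as}
There is a constant $\kappa$ such that $\E(\epsilon_i^8)\le\kappa$ for all $i$.
\end{assumption}

\begin{theorem}\label{thm:upper}
Let $G$ be connected, let $1/n\le h\le1$, and suppose that Assumption \ref{as} holds. Take $B=1$, $\lambda=(\rho^*)^{1/2-r}$ and $\lambda'=\rho^{1/2-r}$. Then
\[
\sup_{(\theta^*,v^*)\in\mathcal C_G(V)}\frac1n\E\|\hat v-v^*\|^2\le C\rho
\]
in each of the following cases.
\begin{enumerate}
\item \textbf{Order two.} Here $r=2$ and $\rho=\rho^*$.
\item \textbf{Canonical scaling.} Here $r\ge3$, $h=1/n$ and $\rho=n^{-4/5}$, and $C$ also depends on the maximum degree of $G$.
\item \textbf{Even orders.} Here $r\ge4$ is even and $\rho=\rho_r\sqrt{\log(en)}$.
\end{enumerate}
\end{theorem}

The last two rates are slower than $\rho^*$. The next theorem shows that their exponents cannot be improved.

\begin{theorem}\label{thm:lower}
For each $r\ge3$ there is $c>0$ with the following property. Whenever $1/n\le h\le c$, there are a tree $G$ with $n$ nodes and maximum degree three, and a pair $(\theta^*,v^*)\in\mathcal C_G(V)$, such that for standard Gaussian errors
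\[
\pr\Big\{\frac1n\|\hat v-v^*\|^2\ge c\rho_r\ \text{ for all }\lambda,\lambda'\ge0\text{ and all }B\in[1,\infty]\Big\}\ge0.9 .
\]
\end{theorem}

\begin{remark}
At the canonical scaling, the worst-case rate of the clipped moment estimator over connected graphs of maximum degree three is thus exactly $n^{-4/5}$ for every $r\ge2$. Smoothness beyond order two brings no improvement.
\end{remark}

\begin{remark}
At larger scales, using the true order can be harmful. For even $r$, inequality (\ref{interp}) below places $\mathcal C_G(V)$ inside the order two class of radius $Cnh^2$. The order two moment estimator therefore has risk $O(h^{4/5})$, which is $o(\rho_r)$ if $r\ge4$, $h\to0$ and $nh\to\infty$. For instance, take $r=4$ and $V=1/n$. The minimax rate on our trees is $n^{-4/9}$, the order two estimator attains $n^{-2/5}$, and the order four estimator cannot beat $n^{-4/11}$.
\end{remark}

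\begin{remark}
The example is suggested by the identity
\begin{equation}\label{square}
L(\theta^2)=2\theta L\theta-\Gamma,\qquad \Gamma_i=\sum_{j\sim i}(\theta_i-\theta_j)^2 .
\end{equation}
Take a comb whose teeth have length and spacing of order $w$. Let $\theta$ have slope $a$ along the spine and be constant on each tooth. Then $L\theta=0$, while $\Gamma$ equals $2a^2$ on the spine and $0$ on the teeth. As a result, $\theta^2$ differs from a smooth signal by a ripple of height $a^2w^2$. For $a\asymp1/n$ and $w\asymp n^{4/5}$, this height matches the noise level $w^{-1/2}$ at the same scale. A fit to $y^2$ then either loses the ripple or follows the noise. To reach $\rho_r$ for larger $h$, we make the comb a bottleneck between many parallel paths, which steepens the slope.
\end{remark}

\section{Residual estimator}\label{sec:residual}

The loss can be avoided without changing the denoiser. Following the classical residual approach \citep{hc,fy}, take $\tilde\theta$ from (\ref{moment}) with $B=1$ and set
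\[
\check v=T_\lambda\{(y-\tilde\theta)^2\}.
\]
Both stages use the whole sample and the same tuning parameter.

\begin{theorem}\label{thm:residual}
Let $r\ge2$, let $G$ be connected, let $1/n\le h\le1$, and suppose that Assumption \ref{as} holds. For $\lambda=(\rho^*)^{1/2-r}$,
\[
\sup_{(\theta^*,v^*)\in\mathcal C_G(V)}\frac1n\E\|\check v-v^*\|^2\le C\rho^*=C(V/n)^{2/(2r+1)}.
\]
\end{theorem}

A routine application of Assouad's lemma gives the matching bound. It covers the chain and the trees of Theorem \ref{thm:lower}.

\begin{lemma}\label{lem:minimax}
Suppose that $G$ contains a plain path with at least $n/20$ nodes, that $n\ge C$ and $1/n\le h\le1$, and that the errors are standard Gaussian. Then every estimator $\bar v$ satisfies
\[
\sup_{(\theta^*,v^*)\in\mathcal C_G(V)}\frac1n\E\|\bar v-v^*\|^2\ge c\rho^*.
\]
\end{lemma}

\section{Conclusion}\label{sec:conclusion}

For bounded signals, variance estimation on general graphs extends to every order of trend filtering. The moment estimator attains the optimal worst-case rate at order two, and loses a power of $h$ at each higher order.

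Three questions remain. For odd $r$ and $nh\to\infty$ we have proved only the lower bound, and the true worst case may be larger. For even $r$ we do not know whether the factor $\sqrt{\log (en)}$ is needed. Finally, our upper bounds use the radius $V$ and a bound on $\|\theta^*\|_\infty$, and we have not studied adaptation to either.

\appendix

\section{A general upper bound}\label{app:general}

We use two standard facts about the proximal map of a seminorm:
\begin{equation}\label{prox}
o-T_\lambda(o)\in\lambda K,\qquad
\|T_\lambda(o)-T_\lambda(o')\|^2\le\ip{o-o'}{T_\lambda(o)-T_\lambda(o')}.
\end{equation}
In particular, $T_\lambda$ is $1$-Lipschitz and $T_\lambda(o)_i$ is nondecreasing in $o_i$.

\begin{lemma}\label{lem:basic}
Let $\beta,\xi\in\R^n$ and $\hat\beta=T_\lambda(\beta+\xi)$. Then
\begin{equation}\label{basic}
\|\hat\beta-\beta\|^2+\lambda J(\hat\beta-\beta)\le d_{\lambda/2}(\xi)^2+4\lambda J(\beta).
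\end{equation}
If $\pi=\pi^{-1}$ is an automorphism of $G$ and $\beta\circ\pi=\beta$, then for all $t\ge0$,
\begin{equation}\label{symm}
\|\hat\beta-\hat\beta\circ\pi\|^2\le4d_t(\xi)^2+8tJ(\hat\beta).
\end{equation}
\end{lemma}

\begin{proof}
Put $\delta=\hat\beta-\beta$. Optimality gives $\|\delta\|^2\le\ip{\xi}{\delta}+\lambda J(\beta)-\lambda J(\hat\beta)$. By (\ref{dual}) and $J(\hat\beta)\ge J(\delta)-J(\beta)$,
\[
\|\delta\|^2+\tfrac\lambda2J(\delta)\le d_{\lambda/2}(\xi)\|\delta\|+2\lambda J(\beta),
\]
which implies (\ref{basic}).

Next, $T_\lambda$ commutes with $\pi$. For $e=\hat\beta-\hat\beta\circ\pi$, (\ref{prox}) and (\ref{dual}) give
\[
\|e\|^2\le\ip{\xi-\xi\circ\pi}{e}=2\ip{\xi}{e}\le2d_t(\xi)\|e\|+4tJ(\hat\beta).
\]
This implies (\ref{symm}).
\end{proof}

\begin{lemma}\label{lem:noise}
Let $r\ge2$ and let $G$ be connected. If the $\xi_i$ are independent and centered, with fourth moments bounded by a constant, then for all $\lambda>0$,
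\[
\E\,d_\lambda(\xi)^2\le C\big(1+n\lambda^{-2/(2r-1)}\big).
\]
\end{lemma}

\begin{proof}
We combine the tree traversal of \citet{dfs} with the removal of low eigenvectors used by \citet{wang}.

\textbf{Step 1: a curve of atoms.} Let $i_0,\ldots,i_T$, with $T\le2n$, be a walk that crosses each edge of a spanning tree twice. We claim that there are vectors $a_0,\ldots,a_T$ with $\|a_s-a_t\|^2\le|s-t|$ such that every $\beta$ has a representation
\begin{equation}\label{atoms}
L^{(r-1)/2}\beta=\sum_tc_ta_t,\qquad\sum_t|c_t|\le2J(\beta).
\end{equation}
For even $r$, take $a_t=(L^+)^{1/2}e_{i_t}$, where $L^+$ is the pseudoinverse and $e_i$ is a coordinate vector, and use the entries of $L^{r/2}\beta$ as coefficients. Then $\|a_s-a_t\|^2$ is an effective resistance, which is at most the graph distance.

For odd $r$, let $a_t$ be the centered indicator of the first $\min(t,n)$ nodes in depth-first order, and sum by parts. The bound on the coefficients is Lemma 1 of \citet{dfs}, which states that total variation along this order is at most twice the total variation on $G$.

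\textbf{Step 2: a subspace.} Let $w\ge1$ be a power of two. If $\beta_{i_t}=0$ whenever $w$ divides $t$, then the Cauchy--Schwarz inequality on each stretch of $w$ steps gives $\|\beta\|^2\le2w^2\beta^\top L\beta$. Hence $L$ has at most $1+2n/w$ eigenvalues below $1/(2w^2)$.

Let $S$ be spanned by the corresponding eigenvectors and by the vectors $(L^+)^{(r-1)/2}a_t$ with $w\mid t$. Then $\dim S\le2+4n/w$. Let $\Pi$ be the projection onto $S^\perp$, and put $b_t=\Pi(L^+)^{(r-1)/2}a_t$. We have $b_t=0$ when $w\mid t$, and $\|b_s-b_t\|\le Cw^{r-1}|s-t|^{1/2}$. Since $\Pi\beta=\sum_tc_tb_t$ by (\ref{atoms}),
\begin{equation}\label{inK}
\Pi x\in2\max_t|\ip{x}{b_t}|\,K\qquad\text{for all }x.
\end{equation}

\textbf{Step 3: bounded noise.} Fix $q\ge1$. For each $t$ not divisible by $w$, let $2^j$ be the largest power of two dividing $t$, and consider the slab
\[
|\ip{x}{b_t-b_{t-2^j}}|\le q(w/2^j)^{1/4}\|b_t-b_{t-2^j}\|.
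\]
Let $\mathcal P$ be the intersection of these slabs. Summing along the binary expansion of $t$ and using (\ref{inK}), we get $\Pi\mathcal P\subset Cqw^{r-1/2}K$.

Let $g$ be a standard Gaussian vector. The Gaussian measure of an intersection of symmetric slabs is at least the product of their measures \citep{sidak}. Therefore
\[
-\log\pr(g\in\mathcal P)\le C\sum_{2^j<w}n2^{-j}\exp\{-q^2(w/2^j)^{1/2}/2\}\le C(n/w)e^{-q^2/2}.
\]
The squared Wasserstein distance of a law from the standard Gaussian is at most twice its relative entropy \citep{tal}. Applied to the law of $g$ given $g\in\mathcal P$, this yields $\E\operatorname{dist}(g,\mathcal P)^2\le-2\log\pr(g\in\mathcal P)$.

Now let the $X_i$ be independent and centered, with $|X_i|\le A$ and variances at most $s^2$. For convex $\Phi$, Jensen's inequality gives $\E\Phi(X)\le\E\Phi(A\operatorname{sign}g)\le\E\Phi(A'g)$, where $A'=A\sqrt{\pi/2}$. We take $\Phi$ to be the squared distance to $A'\mathcal P$. If $x$ is the point of $A'\mathcal P$ nearest to $X$, then $\|X-\Pi x\|^2\le\|X-\Pi X\|^2+\|X-x\|^2$. Thus, for a constant $C_0$,
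\begin{equation}\label{bounded}
\E\,d_t(X)^2\le C(1+n/w)\big(s^2+A^2e^{-q^2/2}\big),\qquad t=C_0Aqw^{r-1/2}.
\end{equation}
Rounding down extends this to real $w\ge1$. For $0<w<1$ it follows from $d_t(X)\le\|X\|$.

\textbf{Step 4: truncation.} Split each $\xi_i$ according to the ranges $|\xi_i|\le1$ and $2^{j-1}<|\xi_i|\le2^j$, $j\ge1$, and center the pieces. This gives $\xi=\sum_{j\ge0}X^{(j)}$, where $X^{(j)}$ has $A=2^{j+1}$ and $s^2\le C4^{-j}$. Apply (\ref{bounded}) with $q=3(j+1)$, choosing $w$ so that $t=\lambda/\{2(j+1)^2\}$. These radii add up to less than $\lambda$. By Minkowski's inequality,
\[
\{\E\,d_\lambda(\xi)^2\}^{1/2}\le C\sum_{j\ge0}2^{-j}\Big[1+\sqrt n\,\{2^j(j+1)^3/\lambda\}^{1/(2r-1)}\Big].
\]
The series converges because $r\ge2$.
\end{proof}

For $\lambda=(\rho^*)^{1/2-r}$ we have $\lambda V=n\lambda^{-2/(2r-1)}=n\rho^*\ge1$. The two lemmas then give, uniformly on $\mathcal C_G(V)$,
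\begin{equation}\label{mean}
\E\|\hat\theta-\theta^*\|^2+\lambda\E J(\hat\theta-\theta^*)\le Cn\rho^*.
\end{equation}

\section{Proof of Theorem \ref{thm:upper}}

Write $\theta=\theta^*$. It suffices to find a vector $f$ with
\begin{equation}\label{approx}
\|f-\theta^2\|^2\le Cn\rho,\qquad J(f)\le Cn\rho^{r+1/2}.
\end{equation}
Indeed, $\eta$ has bounded fourth moments and $V\le n\rho^{r+1/2}$. So (\ref{basic}) with $\beta=f+v^*$ and Lemma \ref{lem:noise} give $\E\|\hat\gamma-\gamma^*\|^2\le Cn\rho$. The theorem then follows from (\ref{mean}) and the inequality $\|\hat v-v^*\|\le\|\hat\gamma-\gamma^*\|+2\|\hat\theta-\theta\|$.

We need two bounds on the vector $\Gamma$ in (\ref{square}):
\begin{equation}\label{Gamma}
\|\Gamma\|_1=2\theta^\top L\theta\le2\|L\theta\|_1,\qquad\|\Gamma\|_\infty\le\|L\theta\|_1^2.
\end{equation}
For the second, take any vector $\beta$ and sum $L\beta$ over $\{j:\beta_j\ge\beta_i\}$. The result is the sum of the absolute increments on the edges leaving this set, and it is at most $\|L\beta\|_1/2$. The same argument for $-\beta$ shows that $\sum_{j\sim i}|\beta_i-\beta_j|\le\|L\beta\|_1$.

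\textbf{Order two.} By (\ref{square}) and (\ref{Gamma}), $J(\theta^2)\le4V$. Take $f=\theta^2$.

In the other two cases take $f=e^{-w^2L}\theta^2$. Since $1-e^{-x}\le\min(x,\sqrt x)$,
\begin{equation}\label{heat}
\|f-\theta^2\|^2\le\min\big\{w^4\|L(\theta^2)\|^2,\ w^2\|\nabla(\theta^2)\|^2\big\}.
\end{equation}

\textbf{Canonical scaling.} We have just seen that $\|\nabla\beta\|_\infty\le\|L\beta\|_1$. Also $\|L\beta\|_\infty\le\|\nabla L\beta\|_1$, because $L\beta$ sums to zero. The graph has $O(n)$ edges, so lowering the order by one multiplies the $\ell_1$ norm by at most $Cn$. Hence $\|\nabla L\theta\|_1\le Cn^{-2}$ and $\|L\theta\|_1\le Cn^{-1}$.

By (\ref{square}) and (\ref{Gamma}), it follows that $\|L(\theta^2)\|_\infty\le Cn^{-2}$. Therefore
\[
\|f-\theta^2\|^2\le Cw^4n^{-3},\qquad J(f)\le C\sqrt n\,\|L^{r/2}f\|\le Cw^{2-r}n^{-1}.
\]
The choice $w=n^{4/5}$ gives (\ref{approx}).

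\textbf{Even orders.} The generator $A$ of a contraction semigroup satisfies $\|Ax\|^2\le4\|x\|\|A^2x\|$ \citep{kr}. Since $e^{-tL}$ is a contraction on $\ell_1$, the sequence $2^{j^2}\|L^j\theta\|_1$ is log-convex. Consequently
\begin{equation}\label{interp}
\|L^j\theta\|_1\le Cnh^{2j},\qquad j=0,\ldots,r/2.
\end{equation}
Put $I=nh^2$. As $nh\ge1$, we have $\|L\theta\|^2\le\|L^2\theta\|_1\le Cnh^4\le CI^3$. Together with (\ref{square}) and (\ref{Gamma}), this gives
\[
\|L(\theta^2)\|_1\le CI,\qquad\|\nabla(\theta^2)\|^2\le CI,\qquad\|L(\theta^2)\|^2\le CI^3.
\]

Next we use the usual interpolation proof of analyticity for Markov semigroups \citep{stein}. Let $\|u\|_1\le1$ and $\|u'\|_\infty\le1$. The entire function $z\mapsto u'^\top e^{-zL}u$ is bounded by $\sqrt n$ on the right half-plane and by $1$ on the positive axis. By the three lines theorem in the variable $\log z$, it is bounded by $n^{|\arg z|/\pi}$ on that half-plane. Cauchy's estimate on the disc of radius $t/\{2\log(en)\}$ about $t$ shows that $Le^{-tL}$ has $\ell_1$ operator norm at most $C\log(en)/t$. We apply this $r/2-1$ times and use (\ref{heat}) to obtain
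\[
J(f)\le C\{\log(en)\}^{r/2-1}w^{2-r}I,\qquad\|f-\theta^2\|^2\le C\min\{w^4I^3,w^2I\}.
\]
If $\rho_r$ equals the first term in its definition, choose $w^4I^3=n\rho_r$. Otherwise choose $w^2I=n\rho_r$. In both cases $w^{2-r}I=n\rho_r^{r+1/2}$, and (\ref{approx}) follows. \qed

\section{Auxiliary lemmas for the proof of Theorem \ref{thm:lower}}

Fix a smooth function $\psi:\R\to[0,1]$ that is supported in $[0,1]$ and equals one on $[1/3,2/3]$. In view of (\ref{prox}), the first lemma says that a fit with a small tuning parameter follows the noise.

\begin{lemma}\label{lem:under}
Let $A$ be a plain path with at least $n/20$ nodes. Let $\xi_i$, $i\in A$, be i.i.d.\ and centered, with variance $s^2$ and fourth moment at most $15s^4$. For each integer $W\ge1$, with probability at least $1-CW/n$,
\[
\sum_{i\in A}(\xi_i-x_i)_+\ge csnW^{-1/2}\qquad\text{for all }x\in csW^{r-1/2}K.
\]
\end{lemma}

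\begin{proof}
We may assume that $W/n$ is small. Choose $p\asymp n/W$ disjoint intervals of $W$ nodes in $A$, at distance more than $r$ from its ends. Let $\psi_j$ take the values $\psi\{i/(W+1)\}$, $1\le i\le W$, on the $j$th interval and vanish elsewhere. Then
\begin{equation}\label{bumps}
\|\psi_j\|^2\asymp W,\qquad J(\psi_j)\le CW^{1-r}.
\end{equation}
The variables $Z_j=\ip{\psi_j}{\xi}$ are independent and centered, with $\E Z_j^2\asymp s^2W$ and $\E Z_j^4\le Cs^4W^2$. H\"older's inequality gives $\E(Z_j)_+=\E|Z_j|/2\ge c_1s\sqrt W$ for a constant $c_1>0$. By Chebyshev's inequality, $\sum_j(Z_j)_+\ge c_1ps\sqrt W/2$ with probability at least $1-C/p$.

On this event, put $\Psi=\sum_j\psi_j1\{Z_j>0\}$. For $x\in tK$,
\[
\sum_{i\in A}(\xi_i-x_i)_+\ge\ip{\Psi}{\xi-x}\ge p\big(c_1s\sqrt W/2-CtW^{1-r}\big).
\]
Take $t=csW^{r-1/2}$ with $c$ small.
\end{proof}

The second lemma contains the construction.

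\begin{lemma}\label{lem:tree}
Let $r\ge3$ and $k_0\ge r$. There is $c_0\in(0,1)$, depending on $r$ and $k_0$, such that the following holds for $1/n\le h\le c_0$. There are an integer $k\ge k_0$, a number $\rho$, a tree with $n$ nodes and maximum degree three, and vectors $\theta^0\in[0,1/2]^n$, $f$ and $\phi$ with the properties below, where $\mu=n\rho$ and $\lambda_0=\rho^{1/2-r}$.
\begin{enumerate}
\item[(a)] $c\,c_0\rho_r\le\rho\le k^{-4}$, \ $\mu\ge k$, \ $\lambda_0V\le C\mu/k$ \ and \ $J(\theta^0)\le CV$.
\item[(b)] The tree has three disjoint pendant paths. The path $P_0$ has at least $n/4$ nodes, and $\theta^0=0$ on it. The paths $P_1$ and $P_2$ have $\lfloor n/8\rfloor$ nodes each and hang from the same node, and $\theta^0=1/2$ on them.
\item[(c)] $\|f-(\theta^0)^2\|^2\le C\mu$ \ and \ $\lambda_0J(f)\le C\mu/k$.
\item[(d)] $\phi\in C\lambda_0K$, \ $\|\phi\|_\infty\le C$, \ $\|\phi\|^2\le C\mu$ \ and \ $\ip{\phi}{(\theta^0)^2}\ge c\mu$.
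\end{enumerate}
The constants $c,C$ do not depend on $k_0$.
\end{lemma}

\begin{proof}
\textbf{Parameters.} Let $M\ge1$ be the largest power of two with $M\le nh$ and $M^{3-1/r}\le c_0/h$. Let $k$ be the largest integer for which
\[
w=\lceil k^4M^{2-1/r}\rceil\quad\text{and}\quad N=4kw\quad\text{satisfy}\quad MN\le1/(24h).
\]
If $c_0$ is small, then $k\ge k_0$ and $MN\asymp k^5M^{3-1/r}\asymp1/h$. Also $n\ge24M^2N$. Put
\[
\rho=k^{-4}M^{-2},\qquad Q=\lfloor n/(24M^2N)\rfloor,\qquad a=1/(10N).
\]
Direct substitution gives
\begin{equation}\label{scales}
\rho\asymp h^{4/5}M^{(2r-4)/(5r)},\quad\mu\asymp Qka^4w^5,\quad\lambda_0\asymp a^2w^{r+2},\quad\lambda_0V\asymp\mu(kM)^{2-r}.
\end{equation}
Moreover, $2M\ge\min\{nh,(c_0/h)^{r/(3r-1)}\}$ and $\mu\ge24N/k^4\ge k$. This proves the first three claims of (a).

\textbf{The tree.} A \emph{block} is built from three kinds of pieces.
\begin{itemize}
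\item A \emph{comb} consists of a spine with nodes $0,\ldots,N$, and a tooth attached at each of $4w,8w,\ldots,N-4w$. Each tooth is a path with $4w$ nodes.
\item Each end of the spine is the root of a complete binary tree with $M$ leaves. If $M=1$, this tree is the end itself.
\item Each of these $2M$ leaves carries an \emph{arm}, which is a path with $3MN$ nodes.
\end{itemize}
A block has at most $12M^2N$ nodes, so $Q$ blocks use at most $n/2$. Choose the tip of one left arm in each block, and join consecutive chosen tips by an edge. Attach $P_1$ and $P_2$ to the tip of one right arm. Form $P_0$ from the remaining nodes and attach it to the first chosen tip. The result is a tree of maximum degree three.

\textbf{The mean.} Define a coordinate $x$ on each block. It equals $i$ at spine node $i$ and on the tooth attached there. Beyond the spine it decreases outward on the left and increases outward on the right. Its increments have size $2^{-j}$ on the edges into depth $j$ of the binary trees, and $1/M$ on the arms. Then $Lx=0$ except at the tips of the arms.

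Fix a smooth $F:\R\to[0,1/2]$ with $F=0$ on $(-\infty,-2]$, $F(s)=(s+2)/10$ on $[-1,2]$, and $F=1/2$ on $[3,\infty)$. Put $\theta^0=F(x/N)$ on the blocks and extend it as in (b). It is constant near every arm tip, and $L\theta^0=0$ within distance $N/2$ of the combs. On the arms its $r$th differences are $O\{(MN)^{-r}\}$. Hence $J(\theta^0)\le Cn(MN)^{-r}\le CV$, which completes (a) and (b). By (\ref{square}),
\begin{equation}\label{Lsq}
L\{(\theta^0)^2\}=-2a^2\ \text{ at interior spine nodes},\qquad L\{(\theta^0)^2\}=0\ \text{ on the teeth}.
\end{equation}

\textbf{Proof of (c).} Define $z=-t(4w-t)/2$ at a spine node congruent to $t\in[0,4w)$ modulo $4w$. At the $t$th node of a tooth put $z=\sum_{i=1}^t(4w-i+1)$, and off the combs put $z=0$. Then $|z|\le Cw^2$, and $Lz=1$ on the teeth. At interior spine nodes $Lz=-1$; at the base of a tooth this reads $(4w-1)-4w=-1$. By (\ref{Lsq}),
\begin{equation}\label{const}
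L\{(\theta^0)^2-a^2z\}=-a^2\quad\text{on each comb, except at the two ends of its spine}.
\end{equation}

It remains to treat the ends. Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to one on $[0,1]$ and to zero on $[3/2,\infty)$. For a node of a block, let $t$ be its distance to the nearer end of the spine, and let $x_0\in\{0,N\}$ be the coordinate of that end. Put
\[
f=(\theta^0)^2-a^2\big[\chi(t/w)(x-x_0)^2+\{1-\chi(t/w)\}z\big],
\]
and put $f=(\theta^0)^2$ outside the blocks. Note that $w\ge k^4M$, so the binary trees have depth less than $w/2$. The bracket is $O(w^2)$ on the comb. Elsewhere in the block it is $O(w^2/M^2)$ and is supported on $O(Mw)$ nodes. Thus $\|f-(\theta^0)^2\|^2\le CQa^4w^4N\le C\mu$.

To bound $J(f)$, consider four regions.
\begin{itemize}
\item Where $t<w-r$, the function $f$ is locally affine in $x$, so $\Delta f=0$.
\item On the part of the comb with $t>3w/2+r$, we have $\Delta f=0$ by (\ref{const}), because $r\ge3$.
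\item The nodes with $w-r\le t\le3w/2+r$ lie on plain paths. There $(\theta^0)^2$, $(x-x_0)^2$ and $z$ are polynomials in $t$ of degree at most two. The $r$th differences of $f$ are $O(a^2w^{2-r})$ on the spine and $O(a^2w^{2-r}M^{-2})$ on each arm.
\item On the rest of the arms, $f=F^2(x/N)$ has $r$th differences $O\{(MN)^{-r}\}$ and is constant near the tips.
\end{itemize}
Hence $J(f)\le CQa^2w^{3-r}+CV$, and (\ref{scales}) gives $\lambda_0J(f)\le C\mu/k$.

\textbf{Proof of (d).} Fix the base of a tooth. For an odd function $U$ on $\mathbb Z$ supported in $(-2w,2w)$, define a vector $[U]$ as follows. It equals $U(t)$ at distance $t$ from the base in either direction along the spine, $-2U(t)$ at distance $t$ along the tooth, and zero elsewhere. The three weights add up to zero, so $L[U]$ vanishes at the base. Therefore
\[
L[U]=[DU],\qquad DU(t):=2U(t)-U(t-1)-U(t+1),
\]
as long as the supports stay in $(-2w,2w)$.

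Let $m=\lceil r/2\rceil\ge2$ and $U(t)=t^{2m-3}\chi(|t|/w)$. The $j$th differences of $U$ are $O(w^{2m-3-j})$ for $j\le2m$. Near zero, $D^{m-2}U(t)=(-1)^m(2m-3)!\,t$. By (\ref{Lsq}) and a telescoping sum,
\[
\ip{L^m[U]}{(\theta^0)^2}=-4a^2\sum_{t\ge1}D^{m-1}U(t)=-4a^2D^{m-2}U(1)=4(-1)^{m+1}(2m-3)!\,a^2 .
\]
Let $g$ be $(-1)^{m+1}a^2w^5$ times the sum of $[U]$ over all $Q(k-1)$ teeth, and put $\phi=L^mg$. Different teeth contribute to disjoint sets of nodes. Hence
\[
\|\phi\|_\infty\le Ca^2w^2\le C,\qquad\|\phi\|^2\le CQka^4w^5,\qquad\ip{\phi}{(\theta^0)^2}\ge cQka^4w^5.
\]
For even $r$ we have $\phi=\Delta^\top g$ and $\|g\|_\infty\le Ca^2w^{r+2}$. For odd $r$ we have $\phi=\Delta^\top\nabla g$ and $\|\nabla g\|_\infty\le Ca^2w^{r+2}$. Now (d) follows from (\ref{scales}).
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

We choose, in this order, small constants $\sigma,\tau\in(0,1/2)$, large constants $H$ and $H'$, and a large $k_0\ge H'$. In the end all of them depend only on $r$. The constants $c,C$ below do not depend on these choices. Take the tree of Lemma \ref{lem:tree}, and let $\pi$ be the automorphism that exchanges $P_1$ and $P_2$.

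The comb will force a large error when the mean is fitted well. The three pendant paths will handle all other tuning parameters.

\textbf{The signals.} Put $\Lambda=\tau^2\mu/V$ and $\ell=\lceil(\Lambda/\sqrt{\tau\rho})^{1/r}\rceil$. By Lemma \ref{lem:tree}(a),
\[
\Lambda\ge c\tau^2k\lambda_0,\qquad c\tau^2k\le\Lambda/\sqrt{\tau\rho}\le k^{-2}n^r.
\]
So $\Lambda/\lambda_0$, $\ell$ and $n/\ell$ can all be made as large as we wish through $k_0$.

In the outer half of $P_1$, away from its ends, place $\asymp n/\ell$ disjoint translates of the sequence $\Lambda\psi(i/\ell)$. Place them on nodes if $r$ is even, and on consistently oriented edges if $r$ is odd. Let $u$ be the image of their sum under $\Delta^\top$. Then $u\in\Lambda K$. Taylor's formula and $\Lambda\ell^{-r}\asymp\sqrt{\tau\rho}$ give
\begin{equation}\label{wiggle}
\|u\|_\infty\le C\sqrt{\tau\rho},\qquad\|u\|_1\ge c\sqrt{\tau n\mu},\qquad J(u)+J(u^2)\le Cn\Lambda\ell^{-2r}\le CV/\tau.
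\end{equation}
Define
\[
\theta^*=\theta^0+u,\qquad v^*=\sigma^2-u-u^2,\qquad\text{so that}\qquad\gamma^*=(\theta^0)^2+\sigma^2=\gamma^*\circ\pi .
\]
The device of varying the mean while holding the second moment fixed also appears in the lower bounds of \citet{mp}. For large $k_0$ we have $\|\theta^*\|_\infty\le1$ and $\sigma^2/2\le v_i^*\le2\sigma^2$. Also $J(\theta^*)$ and $J(v^*)$ are at most $C_1V$, where $C_1=C/\tau\ge1$.

It suffices to prove that, with probability at least $0.9$, $\|\hat v-v^*\|$ is at least a constant times $\sqrt\mu$ for all $(\lambda,\lambda',B)$. Indeed, $(\theta^*/C_1,v^*/C_1^2)$ lies in $\mathcal C_G(V)$. The estimator computed from $y/C_1$ with parameters $(\lambda,\lambda',B)$ is $C_1^{-2}$ times the one computed from $y$ with $(C_1\lambda,C_1^2\lambda',C_1B)$. Finally, $\mu/n\ge c\,c_0\rho_r$.

\textbf{The event.} By Lemma \ref{lem:noise}, Markov's inequality and $\mu\ge k$, each of the following five bounds holds with probability at least $0.99$ when $k_0$ is large:
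\begin{equation}\label{event}
\begin{gathered}
d_{\lambda_0}(\eta)^2\le C\mu,\qquad d_{\sqrt{H'}\lambda_0}(\eta)^2\le C\mu(H')^{-1/(2r-1)},\qquad\|y\|^2\le Cn,\\
d_{H\lambda_0/2}(\varepsilon)^2\le C\mu H^{-2/(2r-1)},\qquad d_\Lambda(\varepsilon)^2\le\tau^2\mu.
\end{gathered}
\end{equation}
Cases 1 and 2 below use three more events of probability at least $0.99$. None of the eight depends on $(\lambda,\lambda',B)$, and we work on their intersection. Write $\delta=\hat\theta-\theta^*$.

\textbf{Case 1: $\lambda'\le H'\lambda_0$.} On $P_0$ we have $v^*=\gamma^*$. By (\ref{prox}), there is $x\in\lambda'K$ such that
\[
v_i^*-\hat v_i\ge\gamma_i^*-\hat\gamma_i=\sigma^2(1-\epsilon_i^2)-x_i,\qquad i\in P_0.
\]
Apply Lemma \ref{lem:under} to $P_0$ without its tip. Take $W=\lceil C'/\rho\rceil$, with $C'=C'(\sigma,H')$ so large that the radius in that lemma exceeds $H'\lambda_0$. The failure probability is $O(C'/\mu)$, which is below $0.01$ for large $k_0$. We obtain $\|\hat v-v^*\|_1\ge c'\sqrt{n\mu}$ with $c'=c'(\sigma,H')>0$, and so $\|\hat v-v^*\|\ge c'\sqrt\mu$.

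\medskip
In the remaining cases $\lambda'>H'\lambda_0$. Apply (\ref{basic}) with $\beta=f+\sigma^2$. By Lemma \ref{lem:tree}(c) and (\ref{event}),
\[
\lambda_0J(\hat\gamma)\le C\mu/H'+5\lambda_0J(f)\le C\mu/H'.
\]
Now apply (\ref{symm}) with $\beta=\gamma^*$ and $t=\sqrt{H'}\lambda_0$. With $\iota=C(H')^{-1/(2r-1)}$ we get
\begin{equation}\label{gammahat}
\lambda_0J(\hat\gamma)\le\iota\mu,\qquad\|\hat\gamma-\hat\gamma\circ\pi\|^2\le\iota\mu.
\end{equation}
Thus $\hat\gamma$ is smooth and nearly symmetric, however large its bias may be. Comparing $\hat v-v^*$ with its image under $\pi$, we find
\begin{equation}\label{compare}
2\sqrt n\,\|\hat v-v^*\|\ge\big\|(v^*+\tilde\theta^2)-(v^*+\tilde\theta^2)\circ\pi\big\|_1-\sqrt{\iota n\mu}.
\end{equation}

\textbf{Case 2: $\lambda\le H\lambda_0$.} Let $A$ be the inner half of $P_1$. On $A\cup\pi(A)$ we have $\theta^*=1/2$ and $v^*=\sigma^2$. By (\ref{prox}), $\delta-\delta\circ\pi=\varepsilon-\varepsilon\circ\pi-x$ for some $x\in2\lambda K$.

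Put $t_W=c_2\sigma W^{r-1/2}$, with $c_2$ small enough that Lemma \ref{lem:under}, applied to $\varepsilon-\varepsilon\circ\pi$ on $A$, covers the radius $2t_W$. Let $\overline W$ be the least power of two with $t_{\overline W}\ge H\lambda_0$. Then $\overline W\le C''/\rho$ for some $C''=C''(\sigma,H)$. We use two events, each holding for all powers of two $W\le\overline W$ at once.
\begin{itemize}
\item The conclusion of Lemma \ref{lem:under} holds for $\varepsilon-\varepsilon\circ\pi$ on $A$. The failure probabilities add up to $O(C''/\mu)$.
\item We have $d_{s_W}(\varepsilon)^2\le C\sigma^2nW^{-1/2}$, where $s_1=0$ and $s_W=t_{W/2}/2$ for $W>1$. The left side has mean $O(\sigma^2n/W)$, by Lemma \ref{lem:noise} applied to $\varepsilon/\sigma$ when $W>1$. Markov's inequality suffices because $\sum_WW^{-1/2}<\infty$.
\end{itemize}
Given $\lambda$, let $W\ge1$ be the least power of two with $\lambda\le t_W$. For large $k_0$ we have $\lambda J(\theta^*)\le\Lambda J(\theta^*)\le C\mu\le\sigma^2n\overline W^{-1/2}$. The two events and (\ref{basic}) therefore give
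\[
\sum_{i\in A}|\delta_i-\delta_{\pi(i)}|\ge c\sigma nW^{-1/2},\qquad\|\delta\|^2\le C\sigma^2nW^{-1/2}.
\]
For $i\in A$ we claim that
\[
|\delta_i-\delta_{\pi(i)}|\le2|\tilde\theta_i^2-\tilde\theta_{\pi(i)}^2|+8(\delta_i^2+\delta_{\pi(i)}^2).
\]
If both errors are at most $1/4$ in absolute value, no clipping occurs and the first term suffices. Otherwise the second term does. Summing over $A$ and fixing $\sigma$ small, we get
\[
\sum_{i\in A}|\tilde\theta_i^2-\tilde\theta_{\pi(i)}^2|\ge(c\sigma-C\sigma^2)nW^{-1/2}\ge c''\sqrt{n\mu},
\]
with $c''=c''(\sigma,H)>0$. By (\ref{compare}), $2\|\hat v-v^*\|\ge(c''-\sqrt\iota)\sqrt\mu$. This suffices when $H'$ is large.

\textbf{Case 3: $H\lambda_0<\lambda\le4\Lambda$.} By (\ref{basic}), (\ref{event}) and $\Lambda J(\theta^*)\le C\tau\mu$,
\[
\|\delta\|^2\le C\mu\big(H^{-2/(2r-1)}+\tau\big).
\]
For every $B\ge1$ we have $|\tilde\theta^2-(\theta^*)^2|\le2|\delta|+\delta^2$. Also, $\phi$ is orthogonal to constants. Lemma \ref{lem:tree}(d) and (\ref{gammahat}) now give
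\begin{align*}
\ip{\phi}{v^*-\hat v}
&=\ip{\phi}{(\theta^0)^2}-\ip{\phi}{\hat\gamma}+\ip{\phi}{\tilde\theta^2-(\theta^*)^2}\\
&\ge c\mu-C\lambda_0J(\hat\gamma)-2\|\phi\|\|\delta\|-\|\phi\|_\infty\|\delta\|^2\\
&\ge\big\{c-C\iota-C(H^{-1/(2r-1)}+\sqrt\tau)\big\}\mu.
\end{align*}
This is at least $c\mu/2$ when $\tau$ is small and $H,H'$ are large. Dividing by $\|\phi\|\le C\sqrt\mu$ finishes this case.

\textbf{Case 4: $\lambda>4\Lambda$.} We regard $u$ as part of the noise and write $y=\theta^0+(u+\varepsilon)$. Since $u\in\Lambda K$, (\ref{event}) gives $d_{2\Lambda}(u+\varepsilon)^2\le\tau^2\mu$. By (\ref{basic}),
\[
\Lambda J(\hat\theta)\le\tau^2\mu+5\Lambda J(\theta^0)\le C\tau^2\mu.
\]
As $\theta^0\circ\pi=\theta^0$, inequality (\ref{symm}) with $t=2\Lambda$ yields $\|\hat\theta-\hat\theta\circ\pi\|\le C\tau\sqrt\mu$. Clipping is $1$-Lipschitz and $\|\tilde\theta\|\le\|y\|\le C\sqrt n$, so
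\[
\|\tilde\theta^2-\tilde\theta^2\circ\pi\|_1\le C\tau\sqrt{n\mu}.
\]
On the other hand, $\|v^*-v^*\circ\pi\|_1=2\|u+u^2\|_1\ge c\sqrt{\tau n\mu}$ by (\ref{wiggle}). Hence (\ref{compare}) gives
\[
2\|\hat v-v^*\|\ge(c\sqrt\tau-C\tau-\sqrt\iota)\sqrt\mu .
\]
The coefficient is a positive constant when $\tau$ is small and $H'$ is large.

The four cases cover all tuning parameters, and the theorem follows. \qed

\section{Proof of Theorem \ref{thm:residual}}

Put $\delta=\hat\theta-\theta^*$ and $\tilde\delta=\tilde\theta-\theta^*$, so that $|\tilde\delta_i|\le\min(2,|\delta_i|)$. Since $(y-\tilde\theta)^2=\varepsilon^2-2\varepsilon\tilde\delta+\tilde\delta^2$ and $T_\lambda$ is $1$-Lipschitz,
\[
\|\check v-v^*\|\le\|T_\lambda(\varepsilon^2)-v^*\|+2\|\delta\|+2\|\varepsilon\tilde\delta\|.
\]
The first two terms have second moments at most $Cn\rho^*$, by (\ref{basic}), Lemma \ref{lem:noise} and (\ref{mean}).

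In the third term, $\tilde\delta_i$ depends on $\varepsilon_i$. We handle this by monotonicity. Let $\zeta_i=\varepsilon_i|\varepsilon_i|-\E(\varepsilon_i|\varepsilon_i|)$. Fix $i$, replace $\varepsilon_i$ by an independent copy, and mark the resulting quantities with primes. Then
\[
|\varepsilon_i^2-\varepsilon_i'^2|\le|\zeta_i-\zeta_i'|,\qquad|\tilde\delta_i^2-\tilde\delta_i'^2|\le4|\delta_i-\delta_i'|.
\]
Both $\zeta_i$ and $\delta_i$ are nondecreasing in $\varepsilon_i$, so $(\zeta_i-\zeta_i')(\delta_i-\delta_i')\ge0$. By exchangeability,
\begin{align*}
\E\{(\varepsilon_i^2-v_i^*)\tilde\delta_i^2\}
&=\tfrac12\E\{(\varepsilon_i^2-\varepsilon_i'^2)(\tilde\delta_i^2-\tilde\delta_i'^2)\}\\
&\le2\E\{(\zeta_i-\zeta_i')(\delta_i-\delta_i')\}=4\E(\zeta_i\delta_i).
\end{align*}
Summing over $i$ and using (\ref{dual}), we obtain
\[
\E\|\varepsilon\tilde\delta\|^2\le\E\|\delta\|^2+4\E\{d_\lambda(\zeta)\|\delta\|\}+4\lambda\E J(\delta).
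\]
The $\zeta_i$ are independent and centered, with bounded fourth moments. Lemma \ref{lem:noise} and (\ref{mean}) bound the right side by $Cn\rho^*$. \qed

\section{Proof of Lemma \ref{lem:minimax}}

Let $W=\lceil1/\rho^*\rceil$. Since $1/\rho^*\le n^{2r/(2r+1)}$, there is room for $p\asymp n/W$ bumps $\psi_j$ as in (\ref{bumps}). Take $\theta^*=0$ and
\[
v^\omega=\tfrac12+b\sum_j\omega_j\psi_j,\qquad\omega\in\{0,1\}^p,\qquad b=cW^{-1/2}.
\]
For small $c$, these vectors lie in $[1/2,1]^n$ and $J(v^\omega)\le CnbW^{-r}\le V$. Changing one coordinate of $\omega$ moves $v^\omega$ by a squared distance of order $b^2W$. The two laws of $y$ then have Kullback--Leibler divergence at most $Cb^2W\le1/2$, and hence total variation distance at most $1/2$. Assouad's lemma \citep{yu} bounds the maximum of $\E\|\bar v-v^\omega\|^2$ from below by a constant times $pb^2W\asymp n\rho^*$. \qed

\begin{thebibliography}{99}

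\bibitem[Aronow and Lopatto(2026)]{al} P.~M. Aronow and P.~Lopatto. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170, 2026.

\bibitem[Ben-Bassat et~al.(1999)]{bst} O.~Ben-Bassat, R.~S. Strichartz and A.~Teplyaev. What is not in the domain of the Laplacian on Sierpinski gasket type fractals. \emph{Journal of Functional Analysis}, 166:197--217, 1999.

\bibitem[Coulhon and Rogers(2016)]{cr} T.~Coulhon and L.~G. Rogers. Sobolev algebra counterexamples. arXiv:1605.04209, 2016.

\bibitem[Dobriban et~al.(2026)]{dmrw} E.~Dobriban, R.~Mukherjee, J.~M. Robins and Z.~Wang. Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783, 2026.

\bibitem[Fan and Yao(1998)]{fy} J.~Fan and Q.~Yao. Efficient estimation of conditional variance functions in stochastic regression. \emph{Biometrika}, 85:645--660, 1998.

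\bibitem[Hall and Carroll(1989)]{hc} P.~Hall and R.~J. Carroll. Variance function estimation in regression: the effect of estimating the mean. \emph{Journal of the Royal Statistical Society, Series B}, 51:3--14, 1989.

\bibitem[H\"ardle and Tsybakov(1997)]{ht} W.~H\"ardle and A.~Tsybakov. Local polynomial estimators of the volatility function in nonparametric autoregression. \emph{Journal of Econometrics}, 81:223--242, 1997.

\bibitem[Iwabuchi(2019)]{iw} T.~Iwabuchi. The Leibniz rule for the Dirichlet and the Neumann Laplacian. arXiv:1905.02854, 2019.

\bibitem[Kallman and Rota(1970)]{kr} R.~R. Kallman and G.-C. Rota. On the inequality $\|f'\|^2\le4\|f\|\|f''\|$. In \emph{Inequalities II}, pages 187--192. Academic Press, 1970.

\bibitem[Madrid Padilla(2022)]{mp} O.~H. Madrid Padilla. Variance estimation in graphs with the fused lasso. arXiv:2207.12638, 2022.

\bibitem[Madrid Padilla et~al.(2018)]{dfs} O.~H. Madrid Padilla, J.~Sharpnack, J.~G. Scott and R.~J. Tibshirani. The DFS fused lasso: linear-time denoising over general graphs. \emph{Journal of Machine Learning Research}, 18(176), 2018.

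\bibitem[Sadhanala et~al.(2021)]{sad} V.~Sadhanala, Y.-X. Wang, A.~J. Hu and R.~J. Tibshirani. Multivariate trend filtering for lattice data. arXiv:2112.14758, 2021.

\bibitem[\v{S}id\'ak(1967)]{sidak} Z.~\v{S}id\'ak. Rectangular confidence regions for the means of multivariate normal distributions. \emph{Journal of the American Statistical Association}, 62:626--633, 1967.

\bibitem[Stein(1970)]{stein} E.~M. Stein. \emph{Topics in Harmonic Analysis Related to the Littlewood--Paley Theory}. Princeton University Press, 1970.

\bibitem[Talagrand(1996)]{tal} M.~Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geometric and Functional Analysis}, 6:587--600, 1996.

\bibitem[Wang et~al.(2008)]{wbcl} L.~Wang, L.~D. Brown, T.~T. Cai and M.~Levine. Effect of mean on variance function estimation in nonparametric regression. \emph{Annals of Statistics}, 36:646--664, 2008.

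\bibitem[Wang et~al.(2016)]{wang} Y.-X. Wang, J.~Sharpnack, A.~Smola and R.~J. Tibshirani. Trend filtering on graphs. \emph{Journal of Machine Learning Research}, 17(105):1--41, 2016.

\bibitem[Yu(1997)]{yu} B.~Yu. Assouad, Fano, and Le Cam. In \emph{Festschrift for Lucien Le Cam}, pages 423--435. Springer, 1997.

\end{thebibliography}
\end{document}
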